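\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\audit}{\texttt{AUDIT}}
\newcommand{\homer}{\texttt{HOMER}}
\newcommand{\olive}{\texttt{OLIVE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Imperfect State Abstraction and a Square-Root Threshold\\ for Rich-Observation Reinforcement Learning}
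\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a state decoder must be to support sample-efficient exploration. Suppose that a decoder has $N$ outputs per time step and that, under every policy, it labels the entire episode correctly with probability at least $1-\zeta$. We show that any learner with polynomial sample complexity must amplify this error by a power of $N$, and that the optimal exponent is exactly $1/2$. For every $\gamma>0$ we construct Block MDPs with two actions, polylogarithmic horizon and at most $2N$ latent states per step, in which a \emph{given} decoder has error $N^{-1/2+\gamma}$ and finding any reward takes superpolynomially many episodes. When the error is a small constant, $\exp(\exp(\Omega(\sqrt{\log N})))$ episodes can be necessary. Both constructions turn a small-memory interactive proof into a combination lock. On the algorithmic side, we give a polynomial-time reward-free method whose error is $O(H^2\sqrt N\zeta)+\epsilon$ at horizon $H$, in any environment and without knowledge of $\zeta$.
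\end{abstract}

\section{Introduction}

A standard plan for reinforcement learning from rich observations is to decode each observation into one of a few states, and then explore as if the problem were tabular. Misra et al.~\cite{homer} made this plan precise for Block MDPs~\cite{du19}. They identified an abstraction, kinematic inseparability, that suffices for exploration when an oracle supplies it, and their algorithm \homer{} learns it from data. Later algorithms need fewer assumptions and weaker oracles~\cite{briee,musik,rf25}. All of these guarantees start from a perfect abstraction, either given or contained in a known class. Real environments, however, have rare situations that a decoder will mistake for familiar ones. How accurate does a state abstraction have to be?

Consider a favorable case. The agent is handed a decoder with $N$ outputs per time step, and no policy can cause even one decoding mistake with probability above $\zeta$. Some policy that uses only the decoder is then within $2\zeta$ of optimal, and one might expect a robust tabular algorithm to lose $O(\zeta)$. Such guarantees do hold, up to horizon factors, when the abstraction has small error at \emph{every} observation~\cite{dong19,ack24}. For errors that are only rare, the known bounds multiply $\zeta$ by a power of the model size~\cite{olive,transfer,liyang}. This factor matters. A more accurate decoder usually needs more outputs, so a bound of this form may stay vacuous however far the decoder is refined.

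In this paper we prove that the factor is unavoidable and we find its exponent. Up to powers of the horizon, decoding error below $N^{-1/2}$ permits learning in polynomial time. For any $\gamma>0$, error $N^{-1/2+\gamma}$ can force superpolynomially many episodes, whatever the computational budget. The hard environments are exact Block MDPs with at most $2N$ latent states per step, and the agent knows the abstract dynamics until the final step. In particular, even tabular reinforcement learning has no polynomial-sample algorithm that tolerates a small constant probability of leaving the model.

The main difficulty is that the environment is fixed, while the decoder must be accurate under all policies, including those that know its weaknesses. We overcome this by treating the agent as a prover and the abstract dynamics as a verifier with $\log N$ bits of memory. The agent must recite a secret much longer than that memory. The decoder fails only after the verifier has been fooled, so soundness of the proof system bounds the decoding error for all policies at once. The sum-check protocol gives a first construction. Reaching the exponent $1/2$ takes a new protocol, whose soundness error is nearly the inverse square root of its number of states.

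The matching algorithm, \audit{}, repeatedly tests a tabular model in the real environment. It runs the model's homing policies and one further policy per time step. We show that a model that passes these few tests is accurate under every policy, up to a factor of order $H^2\sqrt N$.

\section{Preliminaries}

A Block MDP $\Mcal$ has a horizon $H\ge 2$, a finite action set $\Acal$, latent states $\Scal=\Scal_1\sqcup\dots\sqcup\Scal_H$ and observations $\Xcal=\Xcal_1\sqcup\dots\sqcup\Xcal_H$. At step $h$ the agent sees $x_h\sim q(\cdot\mid s_h)$. If $h<H$ it takes an action $a_h$, and $s_{h+1}\sim T(\cdot\mid s_h,a_h)$. Different states have emission distributions with disjoint supports. We allow $\Scal$ and $\Xcal$ to be countable, so our upper bounds apply to every episodic MDP with countably many observations. By prepending a step, we assume $|\Scal_1|=|\Xcal_1|=1$. We write $\log$ for the base-two logarithm.

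\paragraph{Policies and rewards.}
A policy may be randomized and may depend on all earlier observations and actions. We write $\PP_\pi$ for the law of an episode under $\pi$. The reward is a bit displayed in the last observation. Its expectation is $V(\pi)$, and $V^\star=\sup_\pi V(\pi)$. Our polynomial-time algorithm is reward-free and also handles rewards at intermediate steps.

\paragraph{Homing policies.}
Following~\cite{homer}, a \emph{homing policy} for a state $s$ attains $\eta(s)=\max_\pi\PP_\pi[s\text{ is visited}]$. A \emph{policy cover} is a set of policies that contains, for each $s$, a policy visiting $s$ with probability comparable to $\eta(s)$.

\paragraph{Abstractions and models.}
An \emph{abstraction of size $N$} is a map $\phi$ that sends each $\Xcal_h$ onto a set $\Zcal_h$ with $|\Zcal_h|\le N$, such that $\phi(x_H)$ determines the reward. The \emph{abstract trajectory} is $(\phi(x_1),a_1,\dots,\phi(x_H))$, and an \emph{abstract policy} sees observations only through $\phi$. A \emph{model} $P$ is a tabular MDP on $\Zcal_1,\dots,\Zcal_H$, given by distributions $P(\cdot\mid z,a)$.

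\section{Imperfect State Abstraction}
\label{sec:abstraction}

We use two measures of error. The first views $\phi$ as a classifier that knows about some of the latent states.

\begin{definition}[Decoding Error]
An abstraction with $\Zcal_h\subseteq\Scal_h$ for all $h$ has \emph{decoding error at most $\zeta$} if, for every policy $\pi$,
\[
\PP_\pi\big[\phi(x_h)\ne s_h\text{ for some }h\big]\le\zeta .
\]
\end{definition}

The second does not refer to the true latent states.

\begin{definition}[Kinematic Error]
\label{def:kin}
An abstraction $\phi$ has \emph{kinematic error at most $\zeta$} if there is a Block MDP $\bar\Mcal$ with latent states $\Zcal_1,\dots,\Zcal_H$, in which each $z$ emits observations from $\phi^{-1}(z)$, with the following property. Under every policy, the laws of $(x_1,a_1,\dots,x_H)$ in $\Mcal$ and $\bar\Mcal$ are within total variation distance $\zeta$.
\end{definition}

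In $\bar\Mcal$, observations with the same label share their forward and backward dynamics. So Definition~\ref{def:kin} says that $\phi$ is a kinematic inseparability abstraction of a nearby environment. We mark quantities in $\bar\Mcal$ with a bar. All proofs are in the appendices.

\begin{lemma}
\label{lem:errors}
Decoding error at most $\zeta$ implies kinematic error at most $\zeta$.
\end{lemma}

Our upper bounds assume only small kinematic error, while our lower bounds have small decoding error. The threshold is therefore the same for both.

\subsection{Exploration with an Imperfect Oracle Abstraction}
\label{sec:audit}

Suppose that $\phi$ is given, and that we wish to check a candidate model by running a few policies. Let $e(z)\ge0$ be the model's error at $z\in\Zcal_h$. Running a policy whose state distribution is $d$ can certify $\ip{d}{e}\lesssim\zeta$, but nothing finer. Homing policies certify $\eta(z)e(z)\lesssim\zeta$ for each $z$. This still allows another policy to collect error $N\zeta$. One more test reduces the factor to $\sqrt N$.

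\begin{lemma}
\label{lem:design}
Let $d,\eta,e$ be nonnegative vectors and let $\rho$ be a positive vector. If $d\le\eta$ coordinatewise and $\sum_z d(z)/\rho(z)\le 2N$, then
\[
\ip{d}{e}^2\;\le\;2N\cdot\max_z\{\eta(z)e(z)\}\cdot\ip{\rho}{e}.
\]
\end{lemma}

Fix a model and a number $\lambda\in(0,1]$. A \emph{balancing policy} for step $h$ is a Markov policy whose step-$h$ state distribution $\rho$ satisfies
\begin{equation}
\label{eq:balance}
\sum_{z\in\Zcal_h}\frac{d(z)}{\rho(z)+\lambda}\le 2N
\end{equation}
for the step-$h$ state distribution $d$ of every policy in that model. It can be computed in polynomial time (Lemma~\ref{lem:balance}).

To test a Markov abstract policy $\pi$ at step $h<H$, we follow it in the real environment until step $h$ and then take a fixed action $a$. Let $\mu^\pi_h(z,a,z')$ be the probability that $\phi(x_h)=z$ and $\phi(x_{h+1})=z'$, and let $\nu^\pi_h$ be the law of $\phi(x_h)$. The loss of a model $P$ is
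\begin{equation}
\label{eq:loss}
\ell^\pi_h(P)=\sum_{z\in\Zcal_h}\max_{a\in\Acal}\sum_{z'\in\Zcal_{h+1}}\big|\mu^\pi_h(z,a,z')-\nu^\pi_h(z)P(z'\mid z,a)\big| .
\end{equation}
The empirical loss $\tilde\ell^\pi_h$ replaces $\mu^\pi_h$ by observed frequencies, and $\nu^\pi_h$ by their marginal for one fixed action.

These losses are convex in $P$. Algorithm~\ref{alg:audit} uses online gradient descent to find a model that passes \emph{its own} tests. The test policies are always computed in the model and need not be homing policies for the real environment. This is why the factor $\sqrt N$ does not compound across time steps.

\begin{algorithm}[t]
\caption{$\audit(\phi,\epsilon,\delta)$. Reward-free learning with an imperfect abstraction of size $N$.}
\label{alg:audit}
\begin{algorithmic}[1]
\State Set $\alpha=\frac{\epsilon}{3H^2\sqrt N}$, \ $\lambda=\frac{\alpha}{2N}$, \ $J=\big\lceil\frac{2HN^2|\Acal|}{\alpha^2}\big\rceil$, \ $n=\big\lceil\frac{2N^4}{\alpha^2}\ln\frac{4JH^2N^3|\Acal|}{\delta}\big\rceil$
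\State Let $P_1$ be any model
\For{$j=1,\dots,J$}
\State In $P_j$, compute a Markov homing policy for each state and a balancing policy for each step
\State Let $\Psi_j$ be the set of these policies
\State For each $\pi\in\Psi_j$, $h<H$ and $a\in\Acal$, estimate $\mu^\pi_h(\cdot,a,\cdot)$ from $n$ new episodes
\State Define $L_j(P)=\max_{\pi\in\Psi_j,\,h<H}\tilde\ell^\pi_h(P)$, and let $\nabla_j$ be a subgradient of $L_j$ at $P_j$
\State Let $P_{j+1}$ be the Euclidean projection of $P_j-\sqrt{2H|\Acal|/J}\;\nabla_j$ onto the set of models
\EndFor
\State \textbf{return} the model $P_j$ with the smallest $L_j(P_j)$
\end{algorithmic}
\end{algorithm}

\section{Building Combination Locks from Interactive Proofs}
\label{sec:locks}

We now describe the hard environments. A \emph{verifier} is a known tabular MDP with two actions, one start state, $H-1$ layers and at most $N\ge2$ states per layer. A random \emph{secret} $\theta$ determines a set of \emph{accepting} states in the last layer and a set of transitions $(z,a,z')$ called \emph{traps}. The verifier's dynamics do not depend on $\theta$. A path \emph{opens} the lock if it uses no trap and ends in an accepting state.

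\begin{definition}[Lock]
These objects form an $(N,H,\zeta,\beta)$-\emph{lock} if they have three properties.
\begin{enumerate}
\item \emph{Completeness.} For each $\theta$, some policy opens the lock with probability one.
\item \emph{Soundness.} For each $\theta$, every policy uses a trap with probability at most $\zeta$.
\item \emph{Secrecy.} Every policy chosen independently of $\theta$ opens the lock with probability at most $\beta$, over the draw of $\theta$ and of the path.
\end{enumerate}
\end{definition}

To obtain a Block MDP, we add one hidden bit that records whether a trap has been used. The decoder reads the verifier's state and assumes that this bit is zero.

\begin{lemma}
\label{lem:lock}
An $(N,H,\zeta,\beta)$-lock yields a distribution over Block MDPs that share an observation space and an abstraction $\phi$ of size $N$. Each has two actions, horizon $H$, at most $2N$ latent states per step and $V^\star=1$, and in each of them $\phi$ has decoding error at most $\zeta$. Any algorithm that knows $\phi$ and the distribution, and that uses $n$ episodes, returns a policy $\hat\pi$ with $\EE V(\hat\pi)\le(n+2)\beta$.
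\end{lemma}

In both locks below, the agent \emph{spells} field elements one bit per action. The state stores the bits of the current message, and the verifier processes the message in the transition that receives its last bit.

\paragraph{The sum-check lock.}
Fix an integer $K\ge1$ and let $Q=2^{3K}$. The secret is a uniformly random multilinear polynomial $f$ in $K$ variables over $\FF_Q$ with $f(0)=0$. The verifier holds a \emph{claim} $(u,v)\in\FF_Q^K\times\FF_Q$, initially $(0,0)$. The claim is \emph{true} if $v=f(u)$. There are $2^K-1$ sweeps, each with rounds $i=1,\dots,K$. In round $i$ the agent spells a slope $k\in\FF_Q$. The verifier draws a uniform $y\in\FF_Q$, sets
\[
v\leftarrow v+k(y-u_i),\qquad\text{and then}\qquad u_i\leftarrow y,
\]
and forgets $k$. A trap is a transition that turns a false claim into a true one. The accepting states are the true claims.

\paragraph{The window lock.}
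The sum-check verifier spends most of its memory on the point $u$, and it forgets a lie after one lucky draw. Our main construction needs many lucky draws to forget a lie. Let $c\ge16$ and $m>c^2$ be powers of two, and set
\[
Q=m^c,\qquad D=m/c,\qquad w=c^2 .
\]
Then $\FF_m$ is a subfield of $\FF_Q$. List its elements as $k_1,\dots,k_m$, and split $\FF_Q$ into sets $Y_1,\dots,Y_m$ of size $Q/m$. The secret is a uniformly random polynomial $F(u,y)$ over $\FF_Q$ with total degree at most $D$ in $u=(u_1,u_2)$ and degree less than $m/2$ in $y$.

There are $m$ sweeps. Each creates one \emph{record} $(y,v)\in\FF_Q^2$ at each point $u$ of the plane $\FF_m^2$. The record is \emph{true} if $v=F(u,y)$. Sweep $g$ visits the $m$ parallel lines $\{(t,k_gt+j):t\in\FF_m\}$, $j\in\FF_m$, in a fixed order. Each line is handled as follows.
\begin{enumerate}
\item The agent spells a polynomial $G(t,y)$ over $\FF_Q$ of degree at most $D$ in $t$ and less than $m/2$ in $y$.
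\item For each $t\in\FF_m$ and each record $(y,v)$ at $(t,k_gt+j)$ from the previous $w$ sweeps, the verifier checks that $G(t,y)=v$. If a check fails, it moves to a rejecting state for the rest of the episode.
\item Otherwise, for each $t\in\FF_m$, it draws an independent uniform $y\in Y_g$ and stores the record $(y,G(t,y))$ at $(t,k_gt+j)$. It then forgets $G$.
\end{enumerate}
The transition that completes sweep $g>w$ also erases sweep $g-w$.

A completed sweep is \emph{bad} if more than $m^2/c$ of its records are false, and \emph{good} otherwise. A trap is a transition that completes a sweep $g>w$ when sweep $g-w$ is bad and sweeps $g-w+1,\dots,g$ are all good. Given $F$, this depends only on the two endpoints of the transition. A final state is accepting if it is not rejecting and its $w$ stored sweeps are good.

\section{Theoretical Analysis}
\label{sec:results}

\paragraph{Upper bounds.}
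We begin with the guarantee for \audit{}. It needs no reachability or completeness assumption, and the algorithm is not told $\zeta$.

\begin{theorem}[\audit{} Result]
\label{thm:audit}
Let $\phi$ have size $N$ and kinematic error at most $\zeta$, let $\epsilon,\delta\in(0,1)$, and put $\Delta=4H^2\sqrt N\zeta+\epsilon$. \audit{} uses $\poly(N,H,|\Acal|,1/\epsilon,\log(1/\delta))$ episodes and arithmetic operations. With probability at least $1-\delta$, its output $\hat P$ has the following properties.
\begin{enumerate}
\item Under every abstract policy, the laws of the abstract trajectory in $\hat P$ and in $\Mcal$ are within total variation distance $\Delta$.
\item For every $[0,1]$-valued reward that is a function of the abstract trajectory, an optimal policy for $\hat P$ is $2\Delta$-optimal in $\Mcal$ among all policies.
\end{enumerate}
\end{theorem}

Statistically, the same exponent is achievable when the abstraction must be learned. The next result adapts the robustness analysis of \olive{}~\cite{olive}. We include a proof to match our definitions, and claim no novelty for the method.

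\begin{theorem}[Learned Abstractions]
\label{thm:class}
Let $\Phi$ be a finite class of abstractions of size $N$, one of which has kinematic error at most $\zeta$. Given $\Phi$, $\zeta$ and $\epsilon,\delta\in(0,1)$, an algorithm can use $\poly(N,H,|\Acal|,1/\epsilon,\log(|\Phi|/\delta))$ episodes and return, with probability at least $1-\delta$, a policy with
\[
V^\star-V(\hat\pi)\le O\big(H\sqrt{N\log(HN/\epsilon)}\big)\cdot\zeta+\epsilon .
\]
\end{theorem}

\paragraph{Lower bounds.}
The window lock shows that the power of $N$ in these theorems cannot be lowered.

\begin{theorem}[Main Result]
\label{thm:main}
For every $\gamma>0$ there is $\kappa>0$ such that, for infinitely many $N$, there is a distribution over Block MDPs with a common abstraction $\phi$ of size $N$ and the following properties.
\begin{enumerate}
\item Each Block MDP has two actions, horizon at most $\log^2N$ and at most $2N$ latent states per step. Some fixed action sequence has value $1$.
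\item In each of them, $\phi$ has decoding error at most $N^{-1/2+\gamma}$.
\item Any algorithm that is given $\phi$ and uses $n$ episodes returns a policy with
\[
\EE V(\hat\pi)\le(n+2)\,N^{-\kappa\sqrt{\log N/\log\log N}} .
\]
\end{enumerate}
\end{theorem}

Call an exponent $\omega$ \emph{achievable} if some algorithm, given $\zeta$, $\epsilon$ and an abstraction of size $N$ with decoding error at most $\zeta$, uses $\poly(|\Scal|,N,H,|\Acal|,1/\epsilon)$ episodes in every finite Block MDP and guarantees
\[
\EE[V^\star-V(\hat\pi)]\le N^\omega\,\poly(H,|\Acal|)\,\zeta+\epsilon .
\]
Theorem~\ref{thm:audit} shows that $1/2$ is achievable. Theorem~\ref{thm:main}, with $\gamma<1/2-\omega$ and $\epsilon=1/4$, rules out every $\omega<1/2$.

\begin{corollary}
The smallest achievable exponent is exactly $1/2$.
\end{corollary}

Farther from the threshold, the sum-check lock gives a much larger lower bound.

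\begin{theorem}[Slowly Vanishing Error]
\label{thm:sumcheck}
For every integer $K\ge1$ there is a distribution over Block MDPs with a common abstraction $\phi$ of size $N=2^{3K(K+2)}$ and decoding error at most $2^{-K}$. Each has two actions, horizon at most $3K^22^K$, at most $2N$ latent states per step and $V^\star=1$. Any algorithm that is given $\phi$ and uses $n$ episodes has $\EE V(\hat\pi)\le(n+2)\,2^{-2^K}$.
\end{theorem}

Here $H=N^{o(1)}$ and $K=\Theta(\sqrt{\log N})$. So for any fixed error $\zeta>0$, even $10^{-100}$, learning can require $\exp(\exp(\Omega(\sqrt{\log N})))$ episodes. This exceeds every quasi-polynomial in the size of the latent MDP.

Both lower bounds also rule out policy covers. The rewarding state has $\eta(s)=1$. If an algorithm outputs $p$ policies, we can apply the bound to a uniformly chosen one. The best of them then reaches this state with expected probability at most $p$ times the stated bound.

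\paragraph{Why is the exponent one half?}
Almost all memory in the window lock goes to about $R=wm^2$ records. Each takes two field elements, so $N\approx Q^{2R}$. Now suppose that one sweep is bad. Its false records meet nearly all lines in the next $w$ directions, and the checks force the agent to lie on each of those lines. A wrong polynomial is wrong at nearly every point of its line. To make $w$ sweeps in a row good, the agent therefore needs nearly $R$ lucky draws, each of probability about $1/Q$. This has probability about $Q^{-R}\approx N^{-1/2}$.

The window is needed because the environment cannot privately count lucky draws. A single lucky draw is far more likely than $N^{-1/2}$, so a hidden counter would itself be a latent variable that the decoder often misses. The evidence of many lucky draws has to appear in one transition of the verifier.

\section{Can We Use Other Notions of Error?}
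\label{sec:other}

Several nearby settings allow guarantees with no dependence on $N$ in the error. Comparing them shows what the lower bound relies on.

\paragraph{Uniformly small error.}
If all observations with the same label have nearly the same optimal action values, optimistic Q-learning loses an amount independent of $N$~\cite{dong19}. Amortila et al.~\cite{ack24} avoid amplification for general function classes under coverability and sup-norm misspecification. The bound of Agarwal et al.~\cite{pcpg} averages over abstract states, but takes the worst case within each of them. In our locks, a rare impostor shares its label with a state of very different value.

\paragraph{Decoders that abstain.}
Suppose that the decoder outputs a special symbol in place of each wrong label. Ending the episode at that symbol gives an exact tabular MDP whose optimal value is at least $V^\star-\zeta$. Any PAC algorithm for tabular MDPs then loses only $\zeta+\epsilon$. Rare states are thus harmless if the decoder can flag them.

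\paragraph{Small error on every latent state.}
If every latent state is labeled correctly with probability at least $2/3$, the confusion matrix has a bounded inverse. The labeled process is then a weakly revealing POMDP, which is learnable with polynomially many episodes~\cite{omle}. Our decoders are always wrong on a set of states that no policy is likely to visit.

\paragraph{Short horizons.}
With $|\Acal|^H\poly(N,H,|\Acal|,1/\epsilon)$ episodes, uniform actions and importance weighting evaluate all deterministic Markov abstract policies. This gives suboptimality $2\zeta+\epsilon$. The factor $\sqrt N$ is therefore a cost of efficient exploration, and it disappears with unlimited data.

\section{Related Work}

Block MDPs were introduced by Du et al.~\cite{du19}. Our starting point is the result of Misra et al.~\cite{homer} that an exact oracle abstraction enables exploration. Theorems~\ref{thm:audit} and~\ref{thm:main} determine the tolerance of such a result when the oracle is only approximately kinematic.

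Upper bounds under on-policy misspecification are known for low Bellman rank~\cite{olive}, for linear MDPs~\cite{transfer} and for bounded eluder dimension~\cite{liyang}. They all amplify the error by a power of the dimension. The square root already appears for \olive{}, which cannot be implemented in polynomial time even for tabular problems unless $\mathrm{P}=\mathrm{NP}$~\cite{dann18}. To our knowledge, Theorem~\ref{thm:audit} is the first polynomial-time guarantee with amplification $\sqrt N\,\poly(H)$ for errors measured in total variation.

The closest lower bounds concern misspecified linear features in dimension $d$, where a factor of order $\sqrt d$ is necessary~\cite{dkwy,lsw}. They use exponentially many nearly orthogonal feature vectors, which a state abstraction does not provide. Lower bounds for agnostic policy learning~\cite{sekhari,jia} hide the latent state behind a random emission map. We borrow this device in Lemma~\ref{lem:lock}, but we must also supply a decoder that is nearly perfect under every policy. In corruption-robust learning~\cite{lykouris}, an adversary alters selected episodes. Our environment is the same in every episode.

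The view of an MDP as a game between a prover and a public-coin verifier goes back to games against nature~\cite{papa}. Our first lock uses the basic step of the sum-check protocol~\cite{lfkn}, in the spirit of the small-space verifiers of Fortnow and Lund~\cite{fl}. The checks in the window lock resemble line-versus-point tests for polynomials~\cite{rs}. We are not aware of earlier uses of these tools to bound the sample complexity of exploration with a state abstraction.

The algorithm also draws on earlier ideas. Ross and Bagnell~\cite{ross} fit models by no-regret learning, given an exploration distribution. Balancing policies are a standard log-barrier design, computed by Frank--Wolfe steps~\cite{hazan,li24}. Lemma~\ref{lem:design} is related to the square-root approximation of set functions by ellipsoids~\cite{goemans}.

\section{Conclusion}

A state abstraction with $N$ outputs supports efficient exploration when its error is below $N^{-1/2}$ by a polynomial factor in the horizon, and it need not when the error is above $N^{-1/2}$ by any power of $N$. Two questions remain open. Our lower bounds are not exponential in a power of $N$, and we do not know the true sample complexity above the threshold. Also, Theorem~\ref{thm:class} enumerates the decoder class, and we do not know whether its exponent can be attained with supervised learning oracles like those of \homer{}.

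\appendix
\section*{Appendices}

\paragraph{Notation and Overview.}
Appendix~\ref{app:basic} proves the basic lemmas, and Appendix~\ref{app:audit} analyzes \audit{}. Appendix~\ref{app:class} treats learned abstractions. Appendix~\ref{app:locks} proves both lower bounds. Besides Hoeffding's inequality, we use two standard facts.

\emph{Online gradient descent}~\cite{zinkevich}. Let $L_1,\dots,L_J$ be any convex $G$-Lipschitz functions, and consider a closed convex set of diameter at most $B$. Projected subgradient descent with step size $B/(G\sqrt J)$ satisfies $\sum_j(L_j(P_j)-L_j(P))\le BG\sqrt J$ for every $P$ in the set.

\emph{Schwartz--Zippel lemma.} Let $Y$ be a finite subset of a field. A nonzero polynomial of total degree at most $D$ in $K$ variables vanishes on at most a $D/|Y|$ fraction of $Y^K$.

\section{Properties of Abstractions and Balancing Policies}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
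For $z\in\Zcal_h$, choose a distribution $\bar q(\cdot\mid z)$ on $\phi^{-1}(z)$ that is at least $q(\cdot\mid z)$ at every point of this set. Similarly, choose a distribution $\bar T(\cdot\mid z,a)$ on $\Zcal_{h+1}$ that is at least $T(\cdot\mid z,a)$ at every point of $\Zcal_{h+1}$. These define $\bar\Mcal$. Under any policy, each trajectory that $\phi$ decodes correctly in $\Mcal$ is at least as likely in $\bar\Mcal$ as in $\Mcal$. These trajectories have total probability at least $1-\zeta$ in $\Mcal$, so the total variation distance is at most $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By Cauchy--Schwarz,
\[
\ip{d}{e}^2\le\Big(\sum_z\frac{d(z)}{\rho(z)}\Big)\Big(\sum_z d(z)e(z)\cdot\rho(z)e(z)\Big).
\]
The first factor is at most $2N$. In the second, $d(z)e(z)\le\max_{z'}\eta(z')e(z')$.
\end{proof}

\begin{lemma}
\label{lem:balance}
In any model, a balancing policy for step $h$ can be computed with $\poly(N,H,|\Acal|,1/\lambda)$ arithmetic operations.
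\end{lemma}

\begin{proof}
We maintain a mixture of policies with step-$h$ state distribution $\rho$, starting from any policy. Dynamic programming finds the distribution $d$ that maximizes the left side of~\eqref{eq:balance}. If~\eqref{eq:balance} holds, we stop. Otherwise we replace $\rho$ by $(1-t)\rho+td$, where $t=\lambda^2/4$.

For such an update, put $u_z=(d(z)-\rho(z))/(\rho(z)+\lambda)$. Then $u_z\ge-1$, $\sum_zu_z>N$ and $\sum_zu_z^2\le2/\lambda^2$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the potential $\sum_z\ln(\rho(z)+\lambda)$ increases by
\[
\sum_z\ln(1+tu_z)\ge tN-2t^2/\lambda^2=t(N-1/2)\ge\lambda^2N/8 .
\]
The potential lies in an interval of length at most $N\ln(1+1/\lambda)$. So there are at most $8\lambda^{-2}\ln(1+1/\lambda)$ updates.

Finally, let $\pi(a\mid z)$ be the conditional probability of action $a$ at state $z$ under the mixture, defined arbitrarily at unvisited states. By induction on the time step, this Markov policy has the same state distributions in the model as the mixture.
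\end{proof}

\section{Analysis of the \audit{} Algorithm}
\label{app:audit}

Let $\bar\Mcal$ be as in Definition~\ref{def:kin}, and let $\bar T$ be its latent transition function, viewed as a model. We first show that $\bar T$ passes every test.

\begin{lemma}
\label{lem:true-loss}
For every Markov abstract policy $\pi$ and every $h<H$, we have $\ell^\pi_h(\bar T)\le4\zeta$.
\end{lemma}

\begin{proof}
Let $\sigma(z)$ be a maximizing action in~\eqref{eq:loss}. Consider the policy that follows $\pi$ until step $h$ and then plays $\sigma(\phi(x_h))$. The law of $(\phi(x_h),\phi(x_{h+1}))$ is $\mu^\pi_h(z,\sigma(z),z')$ in $\Mcal$, and it is $\bar\nu^\pi_h(z)\bar T(z'\mid z,\sigma(z))$ in $\bar\Mcal$. These are within $2\zeta$ in $\ell_1$ norm. Also $\|\nu^\pi_h-\bar\nu^\pi_h\|_1\le2\zeta$. The triangle inequality gives the claim.
\end{proof}

\begin{lemma}
\label{lem:passes}
Let $\hat P$ be the output of \audit{}, and let $\Psi$ be its set of test policies. With probability at least $1-\delta$, every $\pi\in\Psi$ and $h<H$ satisfy $\ell^\pi_h(\hat P)\le\xi$, where $\xi=4\zeta+3\alpha$.
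\end{lemma}

\begin{proof}
Each $\Psi_j$ has at most $2NH$ policies, so the algorithm estimates at most $2JH^2N^3|\Acal|$ probabilities. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates have error at most $\alpha/(2N^2)$. On this event, estimating $\mu^\pi_h$ and estimating $\nu^\pi_h$ each change~\eqref{eq:loss} by at most $\alpha/2$. Hence $|\tilde\ell^\pi_h(P)-\ell^\pi_h(P)|\le\alpha$ for every model $P$, and Lemma~\ref{lem:true-loss} gives $L_j(\bar T)\le4\zeta+\alpha$.

Each $L_j$ is convex, and
\[
|L_j(P)-L_j(P')|\le\max_{z,a}\|P(\cdot\mid z,a)-P'(\cdot\mid z,a)\|_1\le\sqrt N\,\|P-P'\|_2 .
\]
The set of models is a product of at most $HN|\Acal|$ simplices, so its diameter is at most $\sqrt{2HN|\Acal|}$. The regret bound gives
\[
\min_jL_j(P_j)\le\frac1J\sum_jL_j(\bar T)+N\sqrt{2H|\Acal|/J}\le4\zeta+2\alpha .
\]
Returning to the true losses costs another $\alpha$.
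\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
The resource bounds follow from the parameter choices and Lemma~\ref{lem:balance}. Assume the event of Lemma~\ref{lem:passes}. Let $\hat d^\pi_h$ be the step-$h$ state distribution of $\pi$ in $\hat P$. For $z\in\Zcal_h$, define
\[
e_h(z)=\max_a\|\hat P(\cdot\mid z,a)-\bar T(\cdot\mid z,a)\|_1\in[0,2].
\]

\emph{The test policies.} Fix $\pi\in\Psi$. Since $\pi$ is Markov and abstract,
\[
\nu^\pi_{h+1}(z')=\sum_{z,a}\pi(a\mid z)\,\mu^\pi_h(z,a,z'),\qquad
\hat d^\pi_{h+1}(z')=\sum_{z,a}\pi(a\mid z)\,\hat d^\pi_h(z)\hat P(z'\mid z,a).
\]
Thus $\|\nu^\pi_{h+1}-\hat d^\pi_{h+1}\|_1\le\ell^\pi_h(\hat P)+\|\nu^\pi_h-\hat d^\pi_h\|_1$. By induction, $\|\nu^\pi_h-\hat d^\pi_h\|_1\le(h-1)\xi$. The triangle inequality also gives $\ip{\nu^\pi_h}{e_h}\le\ell^\pi_h(\hat P)+\ell^\pi_h(\bar T)\le2\xi$. Since $\nu^\pi_h$ and $\hat d^\pi_h$ are distributions and $|e_h-1|\le1$, for $h<H$ we obtain
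\begin{equation}
\label{eq:tests}
\ip{\hat d^\pi_h}{e_h}=\ip{\nu^\pi_h}{e_h}+\ip{\hat d^\pi_h-\nu^\pi_h}{e_h-1}\le(h+1)\xi\le H\xi .
\end{equation}

\emph{All policies.} Let $\hat\eta(z)$ be the largest probability of visiting $z$ in $\hat P$. Applying~\eqref{eq:tests} to the homing policy for $z$ gives $\hat\eta(z)e_h(z)\le H\xi$. Applying it to the balancing policy, with state distribution $\rho$, gives
\[
\ip{\rho+\lambda}{e_h}\le H\xi+2N\lambda\le2H\xi .
\]
By~\eqref{eq:balance} and Lemma~\ref{lem:design}, every abstract policy $\pi$ has $\ip{\hat d^\pi_h}{e_h}\le2\sqrt NH\xi$.

Couple the executions of $\pi$ in $\hat P$ and in $\bar T$ maximally at each step. They first separate in the transition from step $h$ with probability at most $\ip{\hat d^\pi_h}{e_h}/2$. So their total variation distance is at most $\Delta'=H(H-1)\sqrt N\xi$. Since $\zeta\le\xi$, we have $\Delta'+\zeta\le H^2\sqrt N\xi=\Delta$. This proves the first claim.

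\emph{Rewards.} In $\bar\Mcal$, an abstract policy can simulate any other policy by sampling the observations itself. So abstract policies are optimal there for any reward that depends on the abstract trajectory. An optimal policy for $\hat P$ is therefore $2\Delta'$-optimal in $\bar\Mcal$, and $(2\Delta'+2\zeta)$-optimal in $\Mcal$.
\end{proof}

\section{Analysis for Learned Abstractions}
\label{app:class}

We prove Theorem~\ref{thm:class} with the elimination scheme of~\cite{olive}. Let $\phi^\star\in\Phi$ have kinematic error at most $\zeta$, with associated Block MDP $\bar\Mcal$. Let $1/\alpha$ be a positive integer, to be chosen below.

\paragraph{Candidates.}
A candidate $f$ consists of an abstraction $\phi\in\Phi$, together with an action and a value in $\{0,\alpha,\dots,1\}$ for each abstract state at each step $h<H$. The actions define a policy $\pi_f$, and the values define functions $f_h:\Xcal_h\to[0,1]$. Let $f_H(x)$ be the reward displayed in $x$. There are at most $|\Phi|(|\Acal|(1+1/\alpha))^{NH}$ candidates. Define
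\[
\Ecal_h(\pi,f)=\EE[f_h(x_h)-f_{h+1}(x_{h+1})],
\]
where $\pi$ chooses the first $h-1$ actions and $\pi_f$ chooses the next one. Then $|\Ecal_h-\bar\Ecal_h|\le2\zeta$. In $\bar\Mcal$, an observation is independent of the past given its latent state. Hence $\bar\Ecal_h(\pi,f)=\ip{\bar d^\pi_h}{\psi_{f,h}}$, where $\bar d^\pi_h$ is the latent state distribution and $\psi_{f,h}\in[-1,1]^N$. Telescoping gives
\begin{equation}
\label{eq:telescope}
f_1(x_1)-\bar V(\pi_f)=\sum_{h<H}\bar\Ecal_h(\pi_f,f).
\end{equation}
Let $f^\star$ use $\phi^\star$, the optimal actions of $\bar\Mcal$, and its optimal values rounded up. Then $|\bar\Ecal_h(\pi,f^\star)|\le\alpha$ for all $\pi$ and $h$, and $f^\star_1(x_1)\ge V^\star-\zeta$.

\paragraph{The algorithm.}
Let $J$ be the least positive integer with $J\ge2HN\ln(1+J/\alpha^2)$, so that $J=O(HN\log(HN/\alpha))$. In round $j=1,\dots,J$, choose a surviving candidate $f^j$ with the largest initial value, and let $\pi_j$ be its policy. Estimate $V(\pi_j)$ and all $\Ecal_h(\pi_j,f)$ to within $\alpha$. For the latter, take a uniform action at step $h$ and use importance weights, which are at most $|\Acal|$. By Hoeffding's inequality, polynomially many episodes make all estimates accurate with probability at least $1-\delta$. Delete each candidate that has an estimate of absolute value above $2\zeta+2\alpha$. At the end, return the $\pi_j$ with the largest estimated value.

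\paragraph{The guarantee.}
Assume that all estimates are accurate. Then $f^\star$ is never deleted, and $|\bar\Ecal_h(\pi_i,f^j)|\le\xi=4\zeta+3\alpha$ whenever $i<j$. Write $d_{j,h}=\bar d^{\pi_j}_h$ and
\[
\Sigma_{j,h}=\frac{\alpha^2}{N}I+\sum_{i<j}d_{i,h}d_{i,h}^\top,\qquad u_{j,h}=d_{j,h}^\top\Sigma_{j,h}^{-1}d_{j,h}.
\]
We have $\psi_{f^j,h}^\top\Sigma_{j,h}\psi_{f^j,h}\le J\xi^2$, so Cauchy--Schwarz gives $|\bar\Ecal_h(\pi_j,f^j)|\le\xi\sqrt{Ju_{j,h}}$. By the matrix determinant lemma and the AM--GM inequality,
\[
\sum_{j=1}^J\ln(1+u_{j,h})=\ln\frac{\det\Sigma_{J+1,h}}{\det\Sigma_{1,h}}\le N\ln(1+J/\alpha^2).
\]
So some round $j$ has $\sum_h\ln(1+u_{j,h})\le1/2$, and hence $\sum_hu_{j,h}\le\sqrt e-1<1$. In this round, the right side of~\eqref{eq:telescope} is at most $\xi\sqrt{HJ}$. Since $f^j_1(x_1)\ge V^\star-\zeta$, we get $V^\star-V(\pi_j)\le2\zeta+\xi\sqrt{HJ}$. The final selection loses at most $2\alpha$ more. Taking $1/\alpha=\lceil C(HN/\epsilon)^2\rceil$ for a large constant $C$ proves the theorem. \qed

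\section{Analysis of the Locks}
\label{app:locks}

\subsection{From locks to Block MDPs}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Let $W=\lceil H^2/\beta^3\rceil$. Draw $\theta$, and independently split $\{1,\dots,2W\}$ uniformly at random into halves $W_0$ and $W_1$.

At step $h<H$ the latent state is $(z,b)$. Here $z$ follows the verifier's dynamics, and the bit $b$ indicates whether a trap has been used. The first observation is fixed. For $1<h<H$, the state $(z,b)$ emits $(z,\tau)$, where the \emph{tag} $\tau$ is uniform in $W_b$. The state at step $H$ is the reward bit, which is observed directly. It equals $1$ exactly when the previous state is $(z,0)$ with $z$ accepting. The emission supports are disjoint, so this is a Block MDP. An episode earns reward exactly when its path opens the lock, so completeness gives $V^\star=1$.

Let $\phi(z,\tau)=(z,0)$, and let $\phi$ return the true state at steps $1$ and $H$. A decoding mistake occurs only after a trap. For a fixed secret and split, any policy in the Block MDP can be simulated by a verifier policy that samples the tags itself. So soundness bounds the decoding error by $\zeta$.

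For the lower bound we may assume $(n+1)\beta\le1$. Run the algorithm for $n$ episodes, and then run its output for one more. At most $L=(n+1)H\le H/\beta$ tags are drawn. We compare three experiments. The first is the real one. In the second, the tags are independent and uniform in $\{1,\dots,2W\}$. In the third, the tags are as in the second and the reward is always zero.

In the first experiment, condition on $\theta$ and on all latent states, actions and tags that precede a new tag. The split is then uniform among those consistent with the earlier tags, because each such split has the same likelihood. The new tag repeats an earlier one with probability at most $L/W$. Otherwise, by symmetry, it is uniform among the unused values. Both statements also hold in the second experiment. So the two experiments can be coupled to agree except with probability $L^2/W\le\beta$.

In the third experiment, everything the algorithm sees is independent of $\theta$. By secrecy, some episode opens the lock with probability at most $(n+1)\beta$. The second and third experiments agree until the first such episode, so the same bound holds in the second. Hence the last episode of the real experiment earns reward with probability at most $(n+2)\beta$. This probability is $\EE V(\hat\pi)$.
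\end{proof}

\subsection{The sum-check lock}

\begin{proof}[Proof of Theorem~\ref{thm:sumcheck}]
We verify the hypotheses of Lemma~\ref{lem:lock}. A state holds a claim and part of a slope, so each layer has at most $Q^{K+2}=N$ states. The agent spells $3K^2(2^K-1)$ bits, so $H=3K^2(2^K-1)+2\le3K^22^K$.

\emph{Completeness.} The polynomial $f$ is affine in $u_i$ when the other coordinates are fixed. Spelling its slope keeps the claim true.

\emph{Soundness.} Suppose that the claim is false at the start of round $i$. For any slope $k$, the function
\[
y\mapsto v+k(y-u_i)-f(u_1,\dots,u_{i-1},y,u_{i+1},\dots,u_K)
\]
is affine and is nonzero at $y=u_i$. It has at most one root, so the round ends in a trap with probability at most $1/Q$. Summing over rounds gives at most $K2^K/Q\le2^{-K}$.

\emph{Secrecy.} On a path that opens the lock, the last claim is true and no false claim becomes true. So all its claims are true. Fix a policy independent of $f$, so that the path is independent of $f$. Put $p=2^K-1$, the dimension of the space of secrets. Each sweep redraws all coordinates, so the points $u^1,\dots,u^p$ at the ends of the sweeps are independent and uniform.

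Let $r$ be the rank of the linear functionals $f\mapsto f(u^j)$. Given the path, all $p$ claims at these points are true with probability at most $Q^{-r}$. For each $j\le p$, some nonzero secret vanishes at $u^1,\dots,u^{j-1}$. By Schwartz--Zippel, it is nonzero at $u^j$ with conditional probability at least $1-K/Q$, and in that case the rank increases. Therefore
\[
\EE\,Q^{-r}\le\Big(\frac{K+1}{Q}\Big)^{p}\le2^{-2Kp}\le2^{-2^K}.\qedhere
\]
\end{proof}

\subsection{The window lock}

\paragraph{Size and completeness.}
A state holds at most $(w+1)m^2$ records, whose locations are determined by the time step. It also holds part of a message of $(D+1)m/2\le m^2$ field elements. Counting the rejecting state, each layer has at most $Q^{(2w+3)m^2}+1$ states. We may therefore take
\begin{equation}
\label{eq:size}
N=Q^{(2w+4)m^2},\qquad\log N=(2w+4)\,c\,m^2\log m .
\end{equation}
There are $m^2$ messages, so $H\le cm^4\log m+2\le\log^2N$. An agent that always spells $G(t,y)=F((t,k_gt+j),y)$ passes all checks and creates only true records. This fixed action sequence opens the lock with probability one.

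Soundness rests on the fact that a dense set meets almost all lines.

\begin{lemma}
\label{lem:lines}
If $E\subseteq\FF_m^2$ has more than $m^2/c$ points, then at most $cm$ lines miss $E$.
\end{lemma}

\begin{proof}
Choose one of the $m(m+1)$ lines uniformly, and let $X$ be the number of its points in $E$. Each point lies on $m+1$ lines, so $\EE X=|E|/m>m/c$. Two distinct points lie on exactly one line, so
\[
\EE[X(X-1)]=\frac{|E|(|E|-1)}{m(m+1)}\le(\EE X)^2 .
\]
By Cauchy--Schwarz, $\PP[X>0]\ge(\EE X)^2/\EE X^2\ge\EE X/(1+\EE X)$. Hence $\PP[X=0]\le1/(1+\EE X)\le c/(m+1)$. Multiplying by $m(m+1)$ proves the claim.
\end{proof}

\begin{lemma}[Soundness]
\label{lem:sound}
For every secret, every policy uses a trap with probability at most $N^{-1/2+4/c}$.
\end{lemma}

\begin{proof}
Consider a record created from a message $G$ at the point $u$ with line parameter $t$. Call it \emph{exposed} if $G(t,\cdot)$ and $F(u,\cdot)$ are different polynomials. Call it \emph{lucky} if it is exposed and true.

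\emph{A trap requires many lucky records.} Suppose that sweep $g$ is bad and that sweeps $g+1,\dots,g+w$ are completed and good. Let $E$ be the set of points with a false record in sweep $g$. The next $w$ sweeps have different slopes, so they visit $wm$ distinct lines. By Lemma~\ref{lem:lines}, at least $(w-c)m$ of these lines meet $E$.

The records of sweep $g$ are checked throughout these $w$ sweeps. So on each line that meets $E$, the accepted message $G$ reproduces a false record, and it differs from the restriction of $F$ to that line. View the difference as a polynomial in $y$. One of its coefficients is a nonzero polynomial in $t$ of degree at most $D$. Thus at least $m-D$ new records on the line are exposed.

The $w$ good sweeps contain at most $wm^2/c$ false records in total. Using $w=c^2$ and $D=m/c$, the number of lucky records in them is at least
\[
(w-c)\,m\,(m-D)-\frac{wm^2}{c}=wm^2\Big[\Big(1-\frac1c\Big)^2-\frac1c\Big]\ge\Big(1-\frac3c\Big)wm^2=:L .
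\]
Note that $L$ is an integer.

\emph{Many lucky records are unlikely.} Reveal the verifier's draws one at a time. Each message is fixed before the draws on its line. Two different polynomials of degree less than $m/2$ agree at fewer than $m/2$ points, and each draw is uniform on a set of size $Q/m$. So, given everything before its draw, a record is lucky with probability at most $m^2/Q=Q^{-(1-2/c)}$. Records that are never created count as not lucky. Hence any fixed $L$ records are all lucky with probability at most $Q^{-(1-2/c)L}$.

There are at most $m\,2^{wm^2}\le m^{wm^2}=Q^{wm^2/c}$ ways to choose $g$ and a set of $L$ records in the next $w$ sweeps. By a union bound, a trap has probability at most
\[
Q^{\,wm^2[1/c-(1-2/c)(1-3/c)]}\le Q^{-(1-6/c)wm^2}=N^{-(1-6/c)\,w/(2w+4)} .
\]
Finally, $(1-6/c)\,w/(2w+4)\ge\frac12(1-6/c)(1-2/c^2)\ge\frac12-\frac4c$.
\end{proof}

\begin{lemma}[Secrecy]
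\label{lem:secret}
Each path opens the lock for at most one secret. Consequently, secrecy holds with $\beta=Q^{-m^3/(4c^2)}$.
\end{lemma}

\begin{proof}
On a path that opens the lock, every sweep is good. Otherwise, let $g$ be the last bad sweep. The final state is accepting, so $g\le m-w$. The transition that completes sweep $g+w$ is then a trap, which is a contradiction.

Suppose that one path opens the lock for two secrets $F\ne F'$. The path creates $m^3$ records, and at most $m^3/c$ of them are false for each secret. So $F$ and $F'$ disagree at no more than $2m^3/c$ of the recorded arguments $(u,y)$.

On the other hand, view $F-F'$ as a polynomial in $y$. One of its coefficients is a nonzero polynomial in $u$ of total degree at most $m/c$. By Schwartz--Zippel, $F(u,\cdot)\ne F'(u,\cdot)$ for at least $(1-1/c)m^2$ points $u\in\FF_m^2$. The $m$ values of $y$ recorded at such a point are distinct, because the sets $Y_g$ are disjoint. The two secrets therefore disagree at more than $m/2$ of them. This gives more than $(1-1/c)m^3/2$ disagreements, which exceeds $2m^3/c$ for $c\ge16$. So no path opens the lock for two secrets.

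The space of secrets has dimension $\frac m2\binom{D+2}{2}\ge m^3/(4c^2)$ over $\FF_Q$. A policy that is independent of the secret produces a path that is independent of it, and the bound on $\beta$ follows.
\end{proof}

\subsection{Completing the proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a power of two $c\ge16$ with $4/c\le\gamma$, and let $m$ range over the powers of two above $c^2$. We have shown that the window lock is an $(N,H,\zeta,\beta)$-lock with
\[
H\le\log^2N,\qquad\zeta=N^{-1/2+\gamma},\qquad\beta=N^{-m/(4c^2(2w+4))},
\]
and that a fixed action sequence opens it. By~\eqref{eq:size} we have $\log\log N\ge\log m$, and so
\[
m\ge\sqrt{\frac{\log N}{(2w+4)\,c\,\log\log N}} .
\]
Lemma~\ref{lem:lock} now gives the theorem, with $\kappa=\frac14c^{-5/2}(2c^2+4)^{-3/2}$.
\end{proof}

\end{document}
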